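\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,booktabs}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\pgap}{\underline{\Delta}}
\newcommand{\preg}{\underline{R}}
\newcommand{\avg}{\overline{X}}

\title{\textbf{A Two-Sample Analysis of Competing Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Mania, and Jordan showed that agents in a matching market have logarithmic
pessimal stable regret when they rank arms by upper confidence bounds and are
matched by the Gale--Shapley algorithm. We give a simpler, self-contained proof.
The usual argument tracks two confidence intervals and takes a union bound over
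their random sample sizes in every round. Ours applies one tail bound to a
difference of two sample means of fixed sizes, and sums one telescoping series.
It keeps the logarithmic term and lowers the additive constant from $5$ to $3/2$.
We also correct the noise normalization in the original statement.
\end{abstract}

\section{Introduction}

Participants in a two-sided market often find out what they want by trying the
options on offer. When those options are scarce, one participant's experiment
displaces another, and so the cost of learning spreads through the market. Liu,
Mania, and Jordan~\cite{LMJ} modeled this as a multi-armed bandit problem in which
the arms have preferences over the agents. Their main result
\cite[Theorem~5]{LMJ} concerns \emph{centralized UCB}: agents rank arms by upper
confidence bounds, and a platform returns a stable matching. The theorem bounds
each agent's regret by a sum over triplets, each consisting of an agent and two
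arms, that block the matchings harmful to that agent.

The work in the theorem lies in bounding how often a given triplet blocks. For
this step, \cite{LMJ} refers to the classical analysis of single-agent
UCB~\cite{ACF,BC}, which asks in each round whether either of two confidence
intervals has failed. We instead label each blocked round by the sample sizes of
the two arms involved. No label is used twice. Apart from logarithmically many
rounds, the label is a pair of sample sizes at which the gap between the arms is
badly underestimated, and the expected number of such pairs is at most $1/2$.
This paper makes two contributions.

\begin{itemize}
\item We prove the regret bound for centralized UCB, for every market, horizon,
and cover, using no result from the bandit literature. The only concentration
tool is the Chernoff bound. Section~\ref{sec:related} compares the proof with
earlier ones and credits its ingredients.
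\item We correct a normalization. The theorem in~\cite{LMJ} is stated for
``$1$-sub-Gaussian'' rewards, but its index and logarithmic term are those
of~\cite{BC} for rewards in $[0,1]$, which are $1/2$-sub-Gaussian. For Gaussian
rewards of unit variance the printed statement is false
(Example~\ref{ex:scale}). We therefore prove the theorem at every noise scale
$\sigma$. The case $\sigma=1/2$ gives the printed bound for the printed
algorithm, and the case $\sigma=1$ gives its rescaling to $1$-sub-Gaussian
rewards.
\end{itemize}

\section{Problem setting}

We use the model of~\cite{LMJ}. There are agents $p_1,\dots,p_N$ and arms
$a_1,\dots,a_K$, with $N\le K$. Every arm has a fixed strict ranking of the
agents. A \emph{matching} is an injection $m\colon[N]\to[K]$. It is \emph{stable}
for given preferences of the agents if no agent $p_j$ strictly prefers to
$a_{m(j)}$ an arm that is unmatched or ranks $p_j$ above its partner. A stable
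matching always exists~\cite{GS}.

\paragraph{Rewards:} Each pair $(p_i,a_j)$ has an i.i.d.\ sequence of rewards with
mean $\mu_i(j)$, and these sequences are independent. The $s$-th time the two are
matched, $p_i$ receives the $s$-th term. We write $\avg_{i,j}(s)$ for the average
of the first $s$ terms. Rewards are $\sigma$-sub-Gaussian for some $\sigma>0$,
meaning that $\EE e^{\lambda(X-\EE X)}\le e^{\lambda^2\sigma^2/2}$ for all real
$\lambda$. By this definition, squared parameters add over independent summands.
If $D$ is centered and $\sqrt v$-sub-Gaussian, Markov's inequality applied to
$e^{xD/v}$ gives the Chernoff bound
\begin{equation}\label{eq:chernoff}
\PP(D\ge x)\le e^{-x^2/(2v)}\qquad(x\ge0).
\end{equation}

\paragraph{Platform:} In round $t$ every agent submits a ranking of the arms. The
\emph{Gale--Shapley Platform} plays the agent-optimal stable matching $m_t$ for
these rankings. We use only that $m_t$ is stable for them. Let $T_{i,j}(t)$ be the
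number of rounds among the first $t$ in which $p_i$ is matched to $a_j$.

\paragraph{Regret:} A matching is \emph{truly stable} if it is stable when the
agents order the arms by mean reward. Let $\underline m(i)$ be the worst arm that
$p_i$ receives in any truly stable matching, and put
$\pgap_{i,\ell}=\mu_i(\underline m(i))-\mu_i(\ell)$. The \emph{agent-pessimal
stable regret} is $n\mu_i(\underline m(i))$ minus the expected total reward of
$p_i$ over $n$ rounds. Since each matching is chosen before its rewards are seen,
this equals
\begin{equation}\label{eq:regret}
\preg_i(n)=\sum_{\ell=1}^K\pgap_{i,\ell}\,\EE T_{i,\ell}(n).
\end{equation}

\section{Centralized UCB}

In round $t+1$, agent $p_i$ ranks the arms in decreasing order of the index
\begin{equation}\label{eq:ucb}
u_{i,j}(t)=
\begin{cases}
\infty & \text{if } T_{i,j}(t)=0,\\
\avg_{i,j}(s)+w(t,s) & \text{if } T_{i,j}(t)=s\ge1,
\end{cases}
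\qquad\text{where } w(t,s)=\sigma\sqrt{\frac{6\log t}{s}}.
\end{equation}
Ties are broken arbitrarily. For $\sigma=1/2$ the bonus is $\sqrt{3\log t/(2s)}$,
as in~\cite{LMJ}.\footnote{The count in the bonus is printed there as $T_i(t-1)$.
We read it as the number of samples in the average, as in~\cite{BC}. The timing
convention does not matter. The proof below is unchanged if $\log t$ is replaced
by $\log(t+1)$. If the count in the bonus lags by one round, with an infinite
bonus when it is zero, the proof applies with $s_0+1$ in place of $s_0$ and gives
the constant $5/2$.}

The guarantee is phrased in terms of the following notions from~\cite{LMJ}. We
consider triplets $(p_j,a_k,a_{k'})$ whose gap
$\Delta_{j,k,k'}=\mu_j(k)-\mu_j(k')$ is positive. Such a triplet \emph{blocks} a
matching $m$ if $m(j)=k'$ and the arm $a_k$ is unmatched or ranks $p_j$ above its
partner. Thus a matching is truly stable exactly when no triplet blocks it. A set
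$Q$ of triplets \emph{covers} a set $S$ of matchings if each member of $S$ is
blocked by some member of $Q$, and $\calC(S)$ is the collection of all covers of
$S$. Finally, $M_{i,\ell}$ consists of the matchings with $m(i)=\ell$ that the
platform can play and that are not truly stable.

\begin{theorem}\label{thm:main}
Suppose that rewards are $\sigma$-sub-Gaussian and that every agent submits the
ranking given by~\eqref{eq:ucb} to the Gale--Shapley Platform. Then, for every
agent $p_i$ and every $n\ge1$,
\[
\preg_i(n)\le\sum_{\ell\colon\pgap_{i,\ell}>0}\pgap_{i,\ell}
\left[\min_{Q\in\calC(M_{i,\ell})}\sum_{(p_j,a_k,a_{k'})\in Q}
\left(\frac32+\frac{24\sigma^2\log n}{\Delta_{j,k,k'}^2}\right)\right].
\]
\end{theorem}

For $\sigma=1/2$ each triplet contributes $3/2+6\log n/\Delta_{j,k,k'}^2$, where
\cite[Theorem~5]{LMJ} has $5+6\log n/\Delta_{j,k,k'}^2$. For $\sigma=1$ the bonus
is twice the printed one. The next example shows that some such adjustment is
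unavoidable.

\begin{example}[The printed bonus is too small for unit-variance noise]
\label{ex:scale}
Take one agent and two arms. Arm $a_1$ gives Gaussian rewards with mean $1$ and
variance $1$, and arm $a_2$ always gives $0$. Both are $1$-sub-Gaussian. Let the
agent use the bonus $\sqrt{3\log t/(2s)}$, and put $b=\sqrt{(3/2)\log n}$. If the
first reward of $a_1$ is below $-b$, then after one pull the index of $a_1$ stays
negative through round $n$. The index of $a_2$ is never negative, so $a_2$ is
pulled at least $n-1$ times. With $\Phi$ and $\varphi$ the standard normal
distribution function and density,
\[
\preg_1(n)\ge(n-1)\,\Phi(-b-1)\ge(n-1)\,\varphi(b+2)=n^{1/4-o(1)}.
\]
For large $n$ this exceeds the printed bound, which here is $5+6\log n$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a triplet $(p_j,a_k,a_{k'})$ with gap $\Delta>0$. Call a pair of integers
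$r,s\ge1$ \emph{misleading} if
\[
D_{r,s}:=\avg_{j,k'}(s)-\avg_{j,k}(r)+\Delta\;\ge\;w(r+s,r)+w(r+s,s).
\]
The variable $D_{r,s}$ is centered and $\sqrt v$-sub-Gaussian with
$v=\sigma^2(1/r+1/s)$, and the square of the right-hand side is at least
$6v\log(r+s)$. By~\eqref{eq:chernoff}, the pair is misleading with probability at
most $(r+s)^{-3}$. There are $q-1$ pairs with $r+s=q$, so the number $Z$ of
misleading pairs satisfies
\begin{equation}\label{eq:Z}
\EE Z\le\sum_{q\ge2}\frac{q-1}{q^3}\le\sum_{q\ge2}\frac1{q(q+1)}=\frac12.
\end{equation}

Suppose that the triplet blocks the matching played in round $t+1\le n$. Label
this round by $(r,s)=(T_{j,k}(t),T_{j,k'}(t))$, and note that $r+s\le t$. The
matching is stable for the submitted rankings, so $p_j$ ranked $a_{k'}$ above
$a_k$, and hence $u_{j,k'}(t)\ge u_{j,k}(t)$. If
$s>s_0:=24\sigma^2\log n/\Delta^2$, then $u_{j,k'}(t)$ is finite, which forces
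$r\ge1$. Moreover $\Delta\ge2w(t,s)$, so the inequality between the indices gives
\[
D_{r,s}\;\ge\;w(t,r)-w(t,s)+\Delta\;\ge\;w(t,r)+w(t,s).
\]
Since $t\ge r+s$, the label is misleading. Different blocked rounds have
different values of $s$, because $p_j$ pulls $a_{k'}$ in each of them. Therefore
at most $1+s_0$ blocked rounds have $s\le s_0$, and at most $Z$ have $s>s_0$.
By~\eqref{eq:Z}, the number $L_{j,k,k'}$ of blocked rounds satisfies
\begin{equation}\label{eq:L}
\EE L_{j,k,k'}\le1+s_0+\EE Z\le\frac32+\frac{24\sigma^2\log n}{\Delta^2}.
\end{equation}

Finally, if $\pgap_{i,\ell}>0$, then no truly stable matching assigns $a_\ell$ to
$p_i$, so every played matching that does so lies in $M_{i,\ell}$. Hence
$T_{i,\ell}(n)\le\sum_{(p_j,a_k,a_{k'})\in Q}L_{j,k,k'}$ for every
$Q\in\calC(M_{i,\ell})$. Take expectations, apply~\eqref{eq:L}, minimize over $Q$,
and substitute in~\eqref{eq:regret}, whose remaining terms are nonpositive.
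\end{proof}

When several triplets share the agent and the worse arm, they also share the
counter $s$, and the logarithmic term needs to be paid only once. We illustrate
this on a market from~\cite{LMJ}.

\begin{example}[Global preferences]\label{ex:global}
Let every agent have the true preferences $a_1\succ\dots\succ a_K$, and let every
arm rank $p_1\succ\dots\succ p_N$, so that $\underline m(i)=i$. Suppose that $p_i$
is matched to $a_\ell$ with $\ell>i$. Some arm $a_k$ with $k\le i$ is held by none
of $p_1,\dots,p_{i-1}$, so $(p_i,a_k,a_\ell)$ blocks the matching, with a gap of at
least $\pgap_{i,\ell}$. Once $s>24\sigma^2\log n/\pgap_{i,\ell}^2$, every such
round therefore uses a new misleading pair of one of these $i$ triplets.
By~\eqref{eq:Z},
\[
\preg_i(n)\le\sum_{\ell>i}\left[\Big(1+\frac i2\Big)\pgap_{i,\ell}
+\frac{24\sigma^2\log n}{\pgap_{i,\ell}}\right].
\]
In \cite[Example~7]{LMJ} the logarithmic term carries an additional factor of $i$.
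\end{example}

\section{Related work}\label{sec:related}

The model, the algorithm, and the theorem are due to Liu, Mania, and
Jordan~\cite{LMJ}. So are the two observations about matchings in our proof: a
blocking triplet forces an inversion of two indices, and a cover reduces regret
to counts of blocked rounds. For the counterpart of~\eqref{eq:L} they cite Bubeck
and Cesa-Bianchi~\cite[Chapter~2]{BC}. The recent extension to sleeping markets by
Uba and Yamaguchi~\cite{UY} also bounds the count for each triplet by the standard
UCB analysis.

The simplest earlier proof that we know is thus the reduction in~\cite{LMJ}
followed by the proof of \cite[Theorem~2.1]{BC}. That proof first shows that an
inversion implies one of three alternatives: the better arm is underestimated,
the worse arm is overestimated, or the worse arm has few samples. For each round
and each of the first two alternatives, it removes the random sample size by a
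union bound, and it then sums over rounds. We keep its cutoff $s_0$ and replace the
rest, as Table~\ref{tab:compare} summarizes.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & \cite{LMJ} with \cite{BC} & This paper\\
\midrule
Families of deviation events & two & one\\
Sample sizes in these events & random & fixed\\
The events are defined by & the run of the algorithm & two reward sequences\\
Summation & two union bounds per round, & one series\\
 & then a sum over rounds & \\
\bottomrule
\end{tabular}
\caption{The probabilistic part of the two proofs.}
\label{tab:compare}
\end{table}

Other analyses of UCB do not shorten the earlier proof. Auer, Cesa-Bianchi, and
Fischer~\cite{ACF} sum over the round and both sample sizes. With the
bonus~\eqref{eq:ucb}, this produces the divergent series $\sum_t t^2\cdot t^{-3}$.
Proofs based on a single good event \cite[Chapter~7]{LS} concern a different
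algorithm, whose confidence level is set using the horizon. Sharper constants are
available through peeling or boundary-crossing estimates~\cite{GC,RZ}, at the cost
of longer arguments.

Each of our ingredients has a precedent. Treating a difference of sample means as
one sub-Gaussian variable is standard for explore-then-commit, where the two sample
sizes are equal and fixed (\cite[Chapter~6]{LS}, \cite[Lemma~4]{LMJ}). Confidence
bounds on gaps are also used in best-arm identification~\cite{XHS}. Audibert,
Munos, and Szepesv\'ari~\cite{AMS} bound the time from below by a sum of two pull
counts in their tail bound for suboptimal pulls. Summing over pulls of the worse
arm, rather than over rounds, is a standard way to control that arm's
deviations (\cite{GC}, \cite[Chapter~8]{LS}). What we have not seen elsewhere is
their combination into a single count of misleading pairs.

The phenomena in our two examples are also known. Polynomial regret from too small
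a bonus is studied for bounded rewards in~\cite{AMS,SAE}. Sharing one counter among
several better arms, as in Example~\ref{ex:global}, is familiar from sleeping
bandits~\cite{KNS}.

\section{Discussion}

The regret bound for centralized UCB splits into a probabilistic statement that
does not mention the market and a deterministic statement about the market. The
first says that two reward sequences have at most half a misleading pair on
average. The second says that, beyond the cutoff, each blocked round uses up one
such pair. Inequality~\eqref{eq:L} therefore holds for any platform that returns a
stable matching, whatever the agents other than $p_j$ submit. We have not tried to
optimize the bonus or the coefficient of $\log n$. It would be interesting to know
whether an equally short count can reach the sharper constants known for a single
agent.

\end{document}
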